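# The Null Tails of Kernel Divergences with an Application to the Efficiency of Kernel Two-Sample Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kernel Divergence tests of Masnadi-Shirazi project two samples onto the difference of their own embedded means and compare Gaussian models fitted to the projections. We ask how many observations this costs or saves, relative to the Maximum Mean Discrepancy (MMD), when the level $\alpha$ is small. We prove that the efficiency of the Bhattacharyya Kernel Divergence tends to zero with $\alpha$, for every universal kernel, every null distribution of infinite support and every bounded direction of local alternatives. For Matérn kernels its exact order is $1/\log(1/\alpha)$. We then show that the equal variance form of the divergence behaves differently from both the full form and the MMD. Its null tail exponent is given by a critical angle of the Fredholm determinant of the kernel. For eigenvalues asymptotic to $ci^{-a}$, it is at least as efficient as the MMD in all directions if and only if $a\ge2$. For the Laplace kernel in dimension $d$, its worst-case efficiency is $\sin^2(\pi/2d)$.

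*Keywords:* kernel divergence, Bhattacharyya distance, maximum mean discrepancy, projected embedded distribution, Pitman efficiency, Fredholm determinant, self-normalization, singular Wald statistic

## 1 Introduction

The MMD test (Gretton et al., 2012) rejects when the embedded means of two samples are far apart. Masnadi-Shirazi (2017) observed that this amounts to projecting both samples onto the difference of these means and comparing the projected averages. That paper introduced Kernel Divergences, such as the Bhattacharyya Kernel Divergence, which also use the projected variances. It recovered the MMD, up to a proportionality factor, as the case of equal variances, and reported experiments at level $0.05$ in which the variances help.

The direction of projection is computed from the data being tested, and under the null hypothesis it is pure noise. The price of this reuse does not seem to have been determined. Kübler et al. (2022) and Shekhar et al. (2022) avoid it by splitting the sample. Wei et al. (2013) study the $t$-statistic along the in-sample mean difference for the linear kernel, with fixed sample size and growing dimension. For a kernel of finite rank $m$, the limit of the equal variance statistic is four times the singular Wald variable of Drton and Xiao (2016); see also Dufour et al. (2013). The known upper bound for this limit is $\chi^2_m$, which says nothing at infinite rank. Ge et al. (2025) treat degenerate U-statistics of infinite rank with a different normalization, under which the tail exponent does not depend on the kernel.

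In this paper we determine the price at small levels. We first study the equal variance statistic, in which the proportionality factor is random. We identify its null tail exponent for every kernel and find a phase transition in the eigenvalue decay. For smooth kernels the exponent is that of a single $\chi^2_1$ variable, as though the direction had been fixed in advance. For rough kernels it is smaller by an explicit trigonometric factor.

We then show that comparing the projected variances always makes the null tail heavier than every exponential. No choice of universal kernel avoids this. The proof rests on a dimension-free inequality for arbitrary orthonormal systems. We obtain upper and lower bounds that match in order for Matérn kernels, and on the logarithmic scale for the Gaussian kernel.

Throughout, the sample size tends to infinity first and the level tends to zero afterwards, as in Wieand (1976). Our results therefore do not contradict the experiments at level $0.05$.

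Section 2 collects the background. Section 3 derives the limit laws and reduces efficiency to null quantiles. Sections 4 and 5 treat the mean term and the variance term. Section 6 evaluates the results for standard kernels. Proofs are given in the supplementary material.

## 2 Background Material Review

This section fixes the notation and states the standard tools.

### 2.1 Kernel Embeddings and Their Spectrum

Let $k$ be a bounded measurable kernel with separable reproducing kernel Hilbert space $\mathcal H$ and feature map $\Phi$. Let $Q$ be a distribution with mean embedding $\boldsymbol\mu_Q$, and put $\Psi(x)=\Phi(x)-\boldsymbol\mu_Q$. Unmarked integrals, norms and inner products refer to $L^2(Q)$, and $L^2_0$ is the subspace of functions with mean zero. Define $J:\mathcal H\to L^2_0$ by
$$Jf(x)=\langle f,\Psi(x)\rangle_{\mathcal H}=f(x)-\int f .$$

**Standing assumption.** The space $L_0^2$ is infinite dimensional and $J\mathcal H$ is dense in it.

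This holds for a universal kernel on a compact metric space, and for the Gaussian kernel on $\mathbb R^d$, whenever $Q$ is not finitely supported.

Put $T=JJ^*$ and $\Sigma=J^*J=\int\Psi\otimes\Psi$. The operator $T$ has summable eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. Its eigenfunctions $e_i$ are bounded and form an orthonormal basis of $L^2_0$. We identify $h\in L^2_0$ with its coefficient sequence. The counting function and the Fredholm determinant are
$$N(s)=\#\{i:s\lambda_i\ge1\},\qquad D(\zeta)=\prod_i(1-\zeta\lambda_i).$$

### 2.2 Empirical Kernel Divergences

Take independent samples of sizes $n_1$ and $n_2$ from $P$ and $Q$. Put $n=n_1+n_2$ and $\nu=n_1n_2/n$, and let $\widehat{MMD}=\|\hat{\boldsymbol\mu}_P-\hat{\boldsymbol\mu}_Q\|^2_{\mathcal H}$. Let $x_i^p$ be the projection of $\Phi(x_i)$ onto $\hat{\boldsymbol\mu}_P-\hat{\boldsymbol\mu}_Q$. Denote the means of the two projected samples by $m_P,m_Q$ and their variances by $v_P,v_Q$.

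The Bhattacharyya Kernel Divergence is $\frac12(1-e^{-\hat B})$, where
$$\hat B=\frac14\log\left(1+\frac{(v_P-v_Q)^2}{4v_Pv_Q}\right)+\frac14\,\frac{(m_P-m_Q)^2}{v_P+v_Q}.$$
This is the formula in Section 6 of Masnadi-Shirazi (2017), with the sign of the exponent corrected. Replacing both variances by their average removes the first term. We call $8\nu$ times the second term the *equal variance statistic*,
$$\hat R=\frac{2\nu(m_P-m_Q)^2}{v_P+v_Q}.$$

Let $C$ be concave and symmetric on $[0,1]$ with $C(\frac12)=\frac12$, and let $\hat p,\hat q$ be the densities of $\mathcal N(m_P,v_P)$ and $\mathcal N(m_Q,v_Q)$. The general empirical Kernel Divergence with Gaussian models is
$$\widehat{KD}_C=\frac12-\frac1n\sum_{i=1}^nC\left(\frac{\hat p(x_i^p)}{\hat p(x_i^p)+\hat q(x_i^p)}\right).$$
We assume that $C''(\frac12)$ exists and is negative. This covers the function $C^*_{Poly-4}$ used in that paper's experiments.

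### 2.3 Gaussian Measures and Multilinear Forms

Let $Z=(Z_i)$ be a sequence of independent standard normal variables. The Cameron–Martin formula and Hölder's inequality give, for $g\in L_0^2$, $p>1$ and measurable $\mathcal A$,
$$\Pr(Z\in\mathcal A)\ge\Pr(Z+g\in\mathcal A)^p\exp\left(-\frac{p\|g\|^2}{2(p-1)}\right).\tag{1}$$

We also use Gaussian concentration. If $Y$ is a centered Gaussian vector in a Hilbert space, and its variance in every unit direction is at most $v$, then
$$\Pr\left(\|Y\|>E\|Y\|+\sqrt{2vL}\right)\le e^{-L}.\tag{2}$$
See Bogachev (1998) for both tools.

Finally, by a theorem of Banach (1938), the norm of a symmetric trilinear form $F$ on a real Hilbert space equals $\sup_{\|u\|=1}|F(u,u,u)|$.

## 3 Limit Laws and Relative Efficiency

In this section we express the limits of all four statistics through one Gaussian sequence.

**Definition 1.** For $z\in L^2_0$, or $z=Z+g$ with $g\in L_0^2$, let
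$$U=\sum_iz_i\int e_i\Psi,\qquad W=\sum_iz_i\int e_i\,\Psi\otimes\Psi .$$
By Bessel's inequality these series converge, almost surely in the random case, in $\mathcal H$ and in Hilbert–Schmidt norm. Put
$$M=\|U\|_{\mathcal H}^2=\sum_i\lambda_iz_i^2,\qquad S=\|JU\|^2=\sum_i\lambda_i^2z_i^2,\qquad A=\langle U,WU\rangle_{\mathcal H}.$$
For $z\ne0$, put $w=JU/\sqrt S$ and
$$R=\frac{M^2}{S},\qquad V=\frac AS,\qquad B=R+\frac{V^2}2,\qquad K=\Big\|\sqrt R\,w+\frac V2(w^2-1)\Big\|^2 .$$
When no argument is shown, $z=Z$.

For $h\in L_0^2$ these formulas give $M(h)=\langle h,Th\rangle$, $S(h)=\|Th\|^2$ and $A(h)=\int h(Th)^2$.

**Theorem 1.** *Let $h\in L_0^2$ be bounded and let $dP=(1+\vartheta_nh)\,dQ$. Suppose that $n\to\infty$, that $n_1/n_2$ has a positive finite limit, and that $\sqrt\nu\,\vartheta_n\to\tau\ge0$. Then*
$$\left(\nu\,\widehat{MMD},\ \hat R,\ 8\nu\hat B,\ \frac{32\nu}{|C''(\frac12)|}\widehat{KD}_C\right)\Rightarrow(M,R,B,K)(Z+\tau h).$$

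*Proof.* See supplementary material 8.

For $X\in\{M,R,B,K\}$, let $q_X(\alpha)=\inf\{t:\Pr(X>t)\le\alpha\}$. By the *$X$-test* we mean a test that rejects when the corresponding statistic exceeds a threshold which, under the null hypothesis, converges in probability to $q_X(\alpha)$. By Theorem 1, the exact null quantiles are such thresholds for all but countably many $\alpha$.

**Theorem 2.** *Let $X\in\{M,R,B,K\}$ and $0\ne h\in L_0^2$. Then $X(h)>0$ and*
$$\liminf_{t\to\infty}\frac2t\log\Pr(X>t)\ge-\frac{\|h\|^2}{X(h)}.\tag{3}$$
*Suppose that $h$ is bounded and $\tau^2=c\,q_X(\alpha)/X(h)$ in Theorem 1. As $n\to\infty$ and then $\alpha\to0$, the power of the $X$-test tends to one if $c>1$ and to zero if $0<c<1$. Moreover, $q_M(\alpha)\sim2\lambda_1\log(1/\alpha)$.*

*Proof.* See supplementary material 9.

To first order, the $X$-test thus needs $\nu=q_X(\alpha)/(\vartheta^2X(h))$ to reach any fixed power in $(0,1)$. The ratio of the sample sizes needed by two tests is their relative efficiency.

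**Definition 2.** The efficiency of the $X$-test relative to the MMD test is
$$\mathrm{eff}_X(\alpha,h)=\frac{q_M(\alpha)/M(h)}{q_X(\alpha)/X(h)}.$$

## 4 The Fredholm Determinant Connection

We now study the equal variance statistic. For real $r$ and $0<\phi\le\pi/2$, independence of the $Z_i$ gives
$$E\exp\left(rM\cos\phi-\frac{r^2S}2\right)=\prod_j(1-2r\lambda_j\cos\phi+r^2\lambda_j^2)^{-1/2}=\frac1{|D(re^{i\phi})|}.\tag{4}$$
The maximum of the exponent over $r$ is $\frac12R\cos^2\phi$. This ties the tail of $R$ to the behavior of $D$ along rays in the complex plane.

**Theorem 3.** *Let*
$$\theta_*=\sup\Big\{\cos^2\phi:\ 0<\phi\le\pi/2,\ \inf_{r>0}|D(re^{i\phi})|>0\Big\}.$$
*Then*
$$\limsup_{t\to\infty}\frac2t\log\Pr(R>t)=-\theta_* .$$

*Proof.* See supplementary material 10.

This theorem needs no regularity of the spectrum. For regular spectra the exponent can be computed. Recall that $N$ is regularly varying with index $\rho$ if $N(us)/N(s)\to u^\rho$ as $s\to\infty$, for each $u>0$. If $\lambda_i\sim ci^{-a}$, then $\rho=1/a$.

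**Theorem 4.** *Let $N$ be regularly varying with index $\rho\in[0,1)$. Then the upper limit in Theorem 3 is a limit, and*
$$\theta_*=\begin{cases}1,&0\le\rho\le\frac12,\\[2pt] \cos^2\dfrac{\pi}{2\rho},&\frac12<\rho<1.\end{cases}$$
*For every bounded $0\ne h\in L_0^2$,*
$$\lim_{\alpha\to0}\mathrm{eff}_R(\alpha,h)=\theta_*\,\frac{\lambda_1\langle h,Th\rangle}{\|Th\|^2}.\tag{5}$$

*Proof.* See supplementary material 11.

The fraction in (5) is at least one, with equality exactly on the top eigenspace of $T$, and it is unbounded in $h$. Hence $\theta_*$ is the worst-case efficiency, and the equal variance test is never less efficient than the MMD test if and only if $\rho\le\frac12$.

The next lemma locates the source of the loss.

**Lemma 1.** *For every $\delta>0$, we have $\Pr(R>t,\ M>\delta)\le e^{-t/2+o(t)}$ as $t\to\infty$.*

*Proof.* See supplementary material 12.

When $\frac12<\rho<1$, it follows that $M\to0$ in probability conditionally on $R>t$. The extreme false alarms therefore come from samples whose MMD is abnormally *small*.

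## 5 The Variance Term and Its Connection to Kurtosis

In this section we show that the term $V$ is governed by the largest kurtosis among combinations of the leading eigenfunctions. Let $E_m=\mathrm{span}(e_1,\dots,e_m)$, and let $\Pi_m$ be the orthogonal projection of $L^2(Q)$ onto $E_m$, with $\Pi_0=0$. For $s\ge1/\lambda_1$ define
$$\kappa(s)=\max\Big\{\int u^4:\ u\in E_{N(s)},\ \|u\|=1\Big\}.$$

A large kurtosis does not immediately make $V$ large. The same perturbation $h$ must both produce the projection $Th$ and correlate with its square. Roughly speaking, the low frequencies of $h$ can do the first job and the high frequencies the second. This requires a low frequency function whose square has a large high frequency part. The following inequality says that one always exists.

**Lemma 2.** *For any bounded real orthonormal functions $e_1,\dots,e_l$,*
$$\max_{u\in E_l,\ \|u\|=1}\|u^2\|\le12\max_{1\le m\le l}\ \max_{x\in E_m,\ \|x\|=1}\|(I-\Pi_{m-1})x^2\| .$$

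*Proof.* See supplementary material 13.

**Lemma 3.** *We have $\kappa(s)\to\infty$ as $s\to\infty$. If $\kappa(s)\ge576$, there are $0<\sigma\le s$ and $h\in L_0^2$ such that*
$$\|h\|\le1,\qquad\sigma\|Th\|\le1,\qquad\sigma^2|A(h)|\ge10^{-3}\sqrt{\kappa(s)} .$$

*Proof.* See supplementary material 14.

These lemmas lead to the main result of this section.

**Theorem 5.** *There is an absolute constant $c_0>0$ such that*
$$\Pr\left(V^2\ge c_0L\,\kappa(s)\right)\ge e^{-16L}\tag{6}$$
*whenever $\kappa(s)\ge576$ and $L\ge\max\{1,\log|D(is)|\}$. For both $X=B$ and $X=K$,*
$$\lim_{t\to\infty}\frac1t\log\Pr(X>t)=0\qquad\text{and}\qquad\lim_{\alpha\to0}\mathrm{eff}_X(\alpha,h)=0$$
*for every bounded $0\ne h\in L^2_0$.*

*Proof.* See supplementary material 15.

With a direction fixed in advance, the limit of $8\nu\hat B$ would be a quadratic form in two normal variables and would have an exponential tail. The heavy tail is thus caused by choosing the direction from the tested data.

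For an upper bound, define
$$\Lambda(s)=\sup\big\{\|Jf\|_\infty^2:\ \|Jf\|^2+\|f\|^2_{\mathcal H}/s\le1\big\}.$$

**Theorem 6.** *For $s,L>0$ and $0<\phi<\pi/2$,*
$$\Pr\left(|V|>\Big(1+\frac1{2\cos\phi}\Big)\Big(\Lambda(s)+\sqrt{2L\Lambda(s)}\Big)\right)\le e^{-L}+\frac1{|D(se^{i\phi})|}.$$

*Proof.* See supplementary material 16.

## 6 Computing the Efficiency for Standard Kernels

We now evaluate the bounds. Implied constants may depend on $k$, $Q$ and $h$, but not on $\alpha$.

**Theorem 7.** *Let $L=\log(1/\alpha)\to\infty$.*

1. *Let $k$ be a Matérn kernel of smoothness $\beta>0$ on $[0,1]^d$, and let $Q$ have a continuous positive density. Then $q_B(\alpha)\asymp L^2$ and $q_R(\alpha)\sim2L/\theta_*$, where $\theta_*=\sin^2(\pi\min\{\beta/d,\frac12\})$.*
2. *Let $k$ be a Gaussian kernel of any fixed bandwidth, and let $Q=\mathcal N(0,I_d)$. Then $\log q_B(\alpha)\asymp L^{1/(d+1)}$ and $q_R(\alpha)\sim2L$.*

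*Proof.* See supplementary material 17.

Table 1 lists the resulting efficiencies. The Laplace kernel $e^{-\|x-y\|}$ is the Matérn kernel with $\beta=\frac12$. Its worst-case efficiency in the equal variance form is $1$, $\frac12$ and $\frac14$ in dimensions one, two and three.

*Table 1: Efficiency relative to the MMD test as $\alpha\to0$, in the settings of Theorem 7.*

| Kernel | Equal variance statistic, worst case | Bhattacharyya Kernel Divergence |
|---|---|---|
| Gaussian | $1$ | $\exp(-\Theta(L^{1/(d+1)}))$ |
| Matérn, $\beta\ge d/2$ | $1$ | $\Theta(1/L)$ |
| Matérn, $\beta<d/2$ | $\sin^2(\pi\beta/d)$ | $\Theta(1/L)$ |
| Laplace | $\sin^2(\pi/2d)$ | $\Theta(1/L)$ |

## 7 Conclusion

The projected variances enter a Kernel Divergence through their sum and through their difference. Dividing by the sum changes the efficiency by the factor (5), which is never a loss for smooth kernels with regular spectrum. Testing the difference drives the efficiency to zero at small levels for every universal kernel. This supports the recommendation of Masnadi-Shirazi (2017) to use the divergences together with the MMD. Running both tests at level $\alpha/2$ retains the efficiency of the MMD, since $q_M(\alpha/2)\sim q_M(\alpha)$.

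We have not determined the exact order of $q_K$. Nor have we treated the Fisher and SVM directions, or non-Gaussian models for the projected distributions.

---

## SUPPLEMENTARY MATERIAL

Unnumbered constants $c,c'$ are positive and may change from line to line.

## 8 Proof of Theorem 1

Let $\hat P,\hat Q$ be the empirical measures and put
$$(U_n,W_n)=\sqrt\nu\int(\Psi,\Psi\otimes\Psi)\,d(\hat P-\hat Q).$$
The integrand is bounded in a separable Hilbert space. The central limit theorem and Le Cam's third lemma give $(U_n,W_n)\Rightarrow(U,W)(Z+\tau h)$.

Define $M_n,S_n,A_n,\dots$ from $(U_n,W_n)$ as in Definition 1. These are continuous functions of $(U_n,W_n)$ where $JU_n\ne0$, and $S(Z+\tau h)>0$ almost surely. They therefore converge jointly, and $1/S_n=O_p(1)$. Also $\nu\,\widehat{MMD}=M_n$.

The other three statistics are invariant under affine changes of the projected values. We may thus take $x_i^p=f_n(x_i)$, where $f_n=JU_n$ and $\|f_n\|_\infty=O_p(1)$. For $j\le4$, the empirical means of $\Psi^{\otimes j}$ in either sample are within $O_p(\nu^{-1/2})$ of $\int\Psi^{\otimes j}$. Pairing with $U_n^{\otimes j}$ gives the same statement for $f_n^j$. In particular $m_P,m_Q=O_p(\nu^{-1/2})$ and $v_P,v_Q=S_n+o_p(1)$, while
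$$\sqrt\nu(m_P-m_Q)=M_n,\qquad\sqrt\nu(v_P-v_Q)=A_n-\sqrt\nu(m_P^2-m_Q^2)=A_n+o_p(1).$$
Hence $\hat R=R_n+o_p(1)$ and $8\nu\hat B=B_n+o_p(1)$.

Let $\ell=\log(\hat p/\hat q)\circ f_n$. Differentiating the normal log density in its mean and variance gives, uniformly in $x$,
$$\sqrt\nu\,\ell=\sqrt{R_n}\,w_n+\tfrac12V_n(w_n^2-1)+o_p(1).$$
As $\ell\to0$,
$$\frac12-C\Big(\frac1{1+e^{-\ell}}\Big)=\frac{|C''(\frac12)|}{32}\,\ell^2(1+o(1)).$$
Averaging over the pooled sample, and using the statement about the moments of $f_n$, shows that the fourth statistic is $K_n+o_p(1)$. ∎

## 9 Proof of Theorem 2

Since $T$ is injective, $M(h)$, $R(h)$ and $B(h)$ are positive. At $z=h$ we have $\langle h,w\rangle=\sqrt{R(h)}$ and $\langle h,w^2-1\rangle=V(h)$. The Cauchy–Schwarz inequality then gives
$$K(h)\,\|h\|^2\ge B(h)^2>0.\tag{7}$$

Each $X$ is continuous and positively homogeneous of degree two in $(U,W)$ on $\{JU\ne0\}$. Therefore
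$$\tau^{-2}X(Z+\tau h)\to X(h)\quad\text{almost surely as }\tau\to\infty.\tag{8}$$
If $\tau^2=ct/X(h)$ with $c>1$, then $\Pr(X(Z+\tau h)>t)\to1$. Apply (1) with $g=\tau h$, and let $t\to\infty$, then $p\to\infty$ and $c\downarrow1$. This proves (3), and in particular $q_X(\alpha)\to\infty$.

By contiguity, the threshold also converges to $q=q_X(\alpha)$ under the local alternatives. By Theorem 1, all limit points of the power lie between $\Pr(X(Z+\tau h)>q)$ and $\Pr(X(Z+\tau h)\ge q)$. By (8), $X(Z+\tau h)/q\to c$ almost surely as $\alpha\to0$, which proves the power statement.

Finally, $Ee^{aM/2}=D(a)^{-1/2}<\infty$ for $a<1/\lambda_1$. Together with (3) for $h=e_1$, this gives the classical relation $\log\Pr(M>t)\sim-t/(2\lambda_1)$. ∎

## 10 Proof of Theorem 3

Write $-\theta_0$ for the upper limit. By (3) with $h=e_1$, we have $0\le\theta_0\le1$. If $\cos^2\phi<\theta_0$, then (4) gives
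$$\sup_{r>0}\frac1{|D(re^{i\phi})|}\le E\exp\left(\tfrac12R\cos^2\phi\right)<\infty .$$
Thus $\theta_*\ge\theta_0$.

For the converse we integrate over $r$, following the method of mixtures for self-normalized variables (de la Peña et al., 2004). For $0<\psi<\pi/2$, Tonelli's theorem and (4) give the identity
$$\sqrt{2\pi}\;E\left[S^{-1/2}\exp\left(\tfrac12R\cos^2\psi\right)\right]=\int_{-\infty}^\infty\frac{dr}{|D(re^{i\psi})|}.\tag{9}$$

Suppose that $\inf_{r>0}|D(re^{i\phi})|>0$ and $\phi<\psi<\pi/2$. We show that (9) is finite. For $r<0$, the $j$th factor of $|D(re^{i\psi})|$ is at least $(1+r^2\lambda_j^2)^{1/2}$, so this half of the integral converges.

For $r>0$, put $b=\cos\psi/\cos\phi\in(0,1)$. For every $v\ge0$,
$$|1-bve^{i\psi}|^2=1-b^2+b^2|1-ve^{i\phi}|^2 .$$
The right side is at least $b^2|1-ve^{i\phi}|^2$. By the weighted arithmetic–geometric mean inequality, it is also at least $|1-ve^{i\phi}|^{2b^2}$. Using the first bound on $m$ factors and the second on the rest gives
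$$|D(bre^{i\psi})|\ge b^m\,|D(re^{i\phi})|^{b^2}\prod_{j\le m}|1-r\lambda_je^{i\phi}|^{1-b^2}\ge c\,(1+r)^{m(1-b^2)}.$$
Choosing $m$ with $m(1-b^2)\ge2$ shows that (9) is finite.

Markov's inequality now gives
$$\Pr(R>t)\le\Pr(S>t^2)+c\,t\exp\left(-\tfrac12t\cos^2\psi\right).$$
The variable $S$ has a finite exponential moment, so the first term is $O(e^{-c't^2})$. Hence $\theta_0\ge\cos^2\psi$. Letting $\psi\downarrow\phi$ and taking the supremum over admissible $\phi$ gives $\theta_0\ge\theta_*$. ∎

## 11 Proof of Theorem 4

**Growth of the determinant.** This step is the classical computation for entire functions with zeros on a ray (Boas, 1954, Chapter 4). Let $g(u)=\log|1-ue^{i\phi}|$ with $0<\phi\le\pi/2$. The derivative $g'$ is bounded on $(0,\infty)$, positive for $u>1$, and of order $1/u$ for $u\ge2$. By Fubini's theorem,
$$\log|D(re^{i\phi})|=\int_0^\infty N(r/u)\,g'(u)\,du.\tag{10}$$

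Since $N$ is locally bounded and vanishes near zero, Potter's bounds (Bingham et al., 1987, Theorem 1.5.6) give, for small $\epsilon>0$, large $r$ and all $u>0$,
$$N(r/u)/N(r)\le c\max\{u^{-\rho-\epsilon},u^{-\rho+\epsilon}\}.$$
For $0<\rho<1$, dominated convergence yields, with $\zeta=e^{i(\phi-\pi)}$,
$$\frac{\log|D(re^{i\phi})|}{N(r)}\to\mathrm{Re}\int_0^\infty\frac{\zeta u^{-\rho}}{1+\zeta u}\,du=\frac{\pi\cos(\rho(\pi-\phi))}{\sin\pi\rho}=:\gamma(\phi).\tag{11}$$
For $\rho=0$ the ratio tends to $+\infty$. Indeed, the contribution of $u\le1$ stays bounded, and Fatou's lemma applies on $u>1$.

If $\rho\le\frac12$, then $|D|\to\infty$ along every ray under consideration, so $\theta_*=1$. The matching lower bound for the tail is (3) with $h=e_1$.

If $\rho>\frac12$, then $\gamma$ is negative below $\phi_*=\pi-\pi/(2\rho)$ and positive above it. Hence $\theta_*=\cos^2\phi_*=\cos^2(\pi/2\rho)$.

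**Existence of the limit for $\rho>\frac12$.** Put $Y_s=sM-s^2S/2$, so that $Y_s\le R/2$. Use (4) with $r=s\sqrt\theta$ and $\cos\phi=\sqrt\theta$. By (11), for $0<\theta<1$,
$$\frac{\log Ee^{\theta Y_s}}{N(s)}\to F(\theta):=-\theta^{\rho/2}\gamma(\arccos\sqrt\theta).$$
The function $F$ is smooth, $F(\theta_*)=0$, and $a:=F'(\theta_*)>0$.

Consider the law with density $e^{\theta_*Y_s}/Ee^{\theta_*Y_s}$. Under this law, Chernoff's bound on both sides of $\theta_*$ shows that $Y_s/N(s)\to a$ in probability. Returning to the original law gives, for $0<\epsilon<a/2$,
$$\Pr\big(|Y_s/N(s)-a|<\epsilon\big)\ge\exp\big(-(\theta_*(a+\epsilon)+o(1))N(s)\big).$$
By regular variation we can choose $s=s(t)$ with $2(a-2\epsilon)N(s)\sim t$. For large $t$, the event above then implies $R>t$. Therefore
$$\liminf_{t\to\infty}\frac2t\log\Pr(R>t)\ge-\theta_*\,\frac{a+\epsilon}{a-2\epsilon},$$
and we let $\epsilon\downarrow0$.

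In all cases $q_R(\alpha)\sim2\log(1/\alpha)/\theta_*$. Equation (5) follows from Theorem 2 and Definition 2. ∎

## 12 Proof of Lemma 1

On the event in question, put $s=t/M<t/\delta$. Since $2u-u^2\le\min\{1,2u\}$,
$$t<2t-\frac{t^2}R=\sum_i(2s\lambda_i-s^2\lambda_i^2)Z_i^2\le\sum_ia_iZ_i^2,\qquad a_i=\min\{1,2t\lambda_i/\delta\}.$$
The weights $a_i$ are deterministic, and $\sum_ia_i=o(t)$ by dominated convergence. For $0<\theta<1$ we have $1-\theta a_i\ge(1-\theta)^{a_i}$. By Chernoff's bound, the probability is at most $e^{-\theta t/2}(1-\theta)^{-\sum_i a_i/2}$. Let $t\to\infty$ and then $\theta\uparrow1$. ∎

## 13 Proof of Lemma 2

Let $\omega$ be the double maximum on the right side, and put $\Pi=\Pi_l$. For $v\in E_l$ we have $\|(I-\Pi)v^2\|\le\omega\|v\|^2$. The identity $4vv'=(v+v')^2-(v-v')^2$ then gives
$$\|(I-\Pi)(vv')\|\le\omega\quad\text{for unit }v,v'\in E_l.\tag{12}$$

Let $u$ maximize $\int u^3$ on the unit sphere of $E_l$, and call the maximum $a$. By Banach's theorem,
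$$\Big|\int v_1v_2v_3\Big|\le a\|v_1\|\|v_2\|\|v_3\|\quad\text{on }E_l.\tag{13}$$
Thus $\|v^2\|^2\le a^2+\omega^2$ for unit $v\in E_l$. It suffices to prove $a\le11.5\,\omega$, and we may assume $a>0$.

**Multiplication by $u$ is nearly of rank one.** Consider the symmetric operator $v\mapsto\Pi(uv)$ on $E_l$. The first order condition at the maximizer is $\Pi u^2=au$. For a unit $v\perp u$ in $E_l$,
$$\int(u\cos t+v\sin t)^3=a+3t^2\Big(\int uv^2-\frac a2\Big)+O(t^3),$$
so $\int uv^2\le a/2$.

Let $v\perp u$ be a unit eigenvector of the operator. Its eigenvalue $b$ is then at most $a/2$. Computing $\int u^2v^2$ both as $\|uv\|^2$ and as $\langle u^2,v^2\rangle$ gives
$$b^2+\|(I-\Pi)(uv)\|^2=ab+\langle(I-\Pi)u^2,(I-\Pi)v^2\rangle .$$
By (12), $|b|(a-b)\le2\omega^2$, and hence $|b|\le4\omega^2/a$. It follows that
$$\Big|\int uvv'\Big|\le\frac{4\omega^2}a\|v\|\|v'\|\quad\text{for all }v,v'\in E_l\text{ orthogonal to }u.\tag{14}$$

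**Splitting $u$.** Let $m$ be the least index with $\|\Pi_mu\|^2\ge\frac34$. Let $x$ and $y$ be the unit vectors in the directions of $\Pi_mu$ and $u-\Pi_{m-1}u$. Then $x\in E_m$ and $y\perp E_{m-1}$, so $\int x^2y\le\omega$.

Write $x=c_1u+x'$ and $y=c_2u+y'$ with $x',y'\perp u$. By the choice of $m$,
$$c_1^2\ge\tfrac34,\qquad c_2>\tfrac12,\qquad\|x'\|\le\tfrac12,\qquad\|y'\|\le1.$$
The first order condition gives $\int u^2x'=\int u^2y'=0$. Using (13) and (14),
$$\omega\ge\int x^2y=c_1^2c_2a+2c_1\int ux'y'+c_2\int ux'^2+\int x'^2y'\ge\frac{3a}8-\frac{5\omega^2}a-\frac a4 .$$
Thus $a^2-8a\omega-40\omega^2\le0$, and $a\le(4+\sqrt{56})\,\omega\le11.5\,\omega$. ∎

## 14 Proof of Lemma 3

The function $\kappa$ is nondecreasing. If it were bounded, an inequality $\int u^4\le c\|u\|^4$ would hold on a dense subspace of $L_0^2$, and by Fatou's lemma on all of $L_0^2$. Since $L^2_0$ is infinite dimensional, there are sets of arbitrarily small positive measure, and their centered indicators violate this inequality. Hence $\kappa(s)\to\infty$.

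Now let $\kappa=\kappa(s)\ge576$. Lemma 2 gives $m\le N(s)$ and a unit $x\in E_m$ with $\|(I-\Pi_{m-1})x^2\|\ge\sqrt\kappa/12$. The constant component of $x^2$ has norm one. So there is a unit $y$ in the closed span $E'$ of $e_m,e_{m+1},\dots$ such that
$$\int x^2y\ge\frac{\sqrt\kappa}{12}-1\ge\frac{\sqrt\kappa}{24}.\tag{15}$$

Put $\sigma=1/\lambda_m\le s$ and $\|h\|_\sigma=\max\{\|h\|,\sigma\|Th\|\}$. Let
$$\Gamma=\sup\{\sigma^2|A(h)|:\|h\|_\sigma\le1\}.$$
This is finite because $T$ maps $L_0^2$ boundedly into the bounded functions. By the polarization formula, the symmetric trilinear form associated with $\sigma^2A$ has norm at most $\frac{27}6\Gamma$ with respect to $\|\cdot\|_\sigma$.

Let $\mathsf p=(\sigma T)^{-1}$ on $E_m$ and $\mathsf r=\sigma T$ on $E'$. Both are diagonal, with eigenvalues $p_i$ and $r_l$ in $(0,1]$. For $x_1,x_2\in E_m$ and $y_1\in E'$, three times the trilinear form at $(\mathsf px_1,\mathsf px_2,y_1)$ is
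$$G(x_1,x_2,y_1)=\int\big[x_1x_2y_1+(\mathsf px_1)x_2(\mathsf ry_1)+x_1(\mathsf px_2)(\mathsf ry_1)\big].$$
Since $\|\mathsf px_j\|_\sigma=\|x_j\|$ and $\|y_1\|_\sigma=\|y_1\|$, we obtain $|G|\le\frac{27}2\Gamma\|x_1\|\|x_2\|\|y_1\|$.

We must rule out cancellation between the first term of $G$ and the other two. On basis vectors,
$$G(e_i,e_j,e_l)=\big(1+(p_i+p_j)r_l\big)\int e_ie_je_l .$$
For $p,p',r\in[0,1]$, this multiplier is inverted by the geometric series
$$\frac1{1+(p+p')r}=\sum_{j\ge0}\frac{r^j}{(1+2r)^{j+1}}\big((1-p)+(1-p')\big)^j .$$
Therefore, first for finite combinations $y$ and then by continuity,
$$\int x^2y=\sum_{j\ge0}\sum_{i=0}^j\binom ji\,G\big((1-\mathsf p)^ix,\ (1-\mathsf p)^{j-i}x,\ \mathsf r^j(1+2\mathsf r)^{-j-1}y\big).$$
The first two arguments have norm at most one, and the third has norm at most $3^{-j}$. Hence
$$\int x^2y\le\frac{27}2\,\Gamma\sum_{j\ge0}\Big(\frac23\Big)^j=\frac{81}2\,\Gamma .$$
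With (15) this gives $\Gamma\ge\sqrt\kappa/972>10^{-3}\sqrt\kappa$, and the required $h$ exists. ∎

## 15 Proof of Theorem 5

Take $h$ and $\sigma$ from Lemma 3. By (4) with $\phi=\pi/2$,
$$e^{-L}\le Ee^{-s^2S/2}\le\Pr(s^2S\le4L)+e^{-2L}.$$
Since $L\ge1$ and $\sigma\le s$, the event $\mathcal E=\{\sigma^2S\le4L\}$ has probability at least $e^{-2L}$.

The map $\tau\mapsto A(Z+\tau h)$ is a cubic polynomial with leading coefficient $A(h)$. Its third difference with step $\sqrt L$ equals $6L^{3/2}A(h)$, and the coefficients of that difference have absolute sum eight. So for some $j\in\{0,1,2,3\}$, depending on $Z$,
$$|A(Z+j\sqrt L\,h)|\ge\tfrac34L^{3/2}|A(h)| .$$
On $\mathcal E$, the triangle inequality gives $S(Z+j\sqrt L\,h)\le25L/\sigma^2$. It follows that
$$|V(Z+j\sqrt L\,h)|\ge3\cdot10^{-5}\sqrt{L\kappa(s)} .$$

For at least one fixed $j$, the last inequality has probability at least $e^{-2L}/4$. Apply (1) with $p=2$ and $g=j\sqrt L\,h$, so that $\|g\|^2\le9L$. The same inequality then holds for $V(Z)$ with probability at least $e^{-13L}/16\ge e^{-16L}$. This proves (6) with $c_0=9\cdot10^{-10}$.

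The same $h$ satisfies
$$\frac{B(h)}{\|h\|^2}\ge\frac{V(h)^2}2\ge\frac{10^{-6}\kappa(s)}2 .$$
Since $\kappa(s)\to\infty$, the ratio $B(h)/\|h\|^2$ is unbounded on $L_0^2\setminus\{0\}$. By (7), so is $K(h)/\|h\|^2$. For $X=B$ and $X=K$, inequality (3) now gives $t^{-1}\log\Pr(X>t)\to0$. Hence $q_X(\alpha)/\log(1/\alpha)\to\infty$, and the efficiency statement follows from Theorem 2 and Definition 2. ∎

## 16 Proof of Theorem 6

We whiten the features with a ridge, as in kernel Fisher discriminant testing (Harchaoui et al., 2008). Put $\Sigma_s=\Sigma+I/s$, $\Psi_s=\Sigma_s^{-1/2}\Psi$ and $W_s=\Sigma_s^{-1/2}W\Sigma_s^{-1/2}$. By duality, $\sup_x\|\Psi_s(x)\|^2_{\mathcal H}=\Lambda(s)$. Also $\int\Psi_s\otimes\Psi_s\le I$.

Bessel's inequality gives
$$E\|W_s\|^2_{HS}\le\int\|\Psi_s\|^4_{\mathcal H}\le\Lambda(s)^2 .$$
For an operator $G$ with $\|G\|_{HS}=1$, it also gives
$$\mathrm{Var}\,\langle G,W_s\rangle_{HS}\le\int\langle\Psi_s,G\Psi_s\rangle^2_{\mathcal H}\le\Lambda(s)\int\|G\Psi_s\|^2_{\mathcal H}\le\Lambda(s).$$
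By (2), $\|W_s\|_{HS}\le\Lambda(s)+\sqrt{2L\Lambda(s)}$ except with probability $e^{-L}$.

Since $\langle U,\Sigma_sU\rangle_{\mathcal H}=S+M/s$, we have
$$|V|\le\|W_s\|_{HS}\Big(1+\frac M{sS}\Big).$$
Finally, Markov's inequality applied to (4) gives
$$\Pr\Big(\frac M{sS}\ge\frac1{2\cos\phi}\Big)\le\frac1{|D(se^{i\phi})|}.$$
A union bound completes the proof. ∎

## 17 Proof of Theorem 7

**A lower bound for the kurtosis.** Suppose that $f\in\mathcal H$ and a set $\Omega$ satisfy
$$\|f\|=1,\qquad\|f\|^2_{\mathcal H}\le\frac s{100},\qquad Q(\Omega)\le\frac1{100},\qquad\int_{\Omega^c}f^2\le\frac1{100}.$$
Let $u=\Pi_{N(s)}Jf$, so that $\|u\|\le1$. The vectors $\lambda_i^{-1/2}J^*e_i$ are orthonormal in $\mathcal H$, and hence $\|Jf-u\|^2\le\|f\|^2_{\mathcal H}/s\le0.01$. Also $|\int f|\le0.2$. It follows that $\|f-u\|\le0.3$ and $\|u1_\Omega\|\ge0.6$. By the Cauchy–Schwarz inequality,
$$\kappa(s)\ge\int u^4\ge\frac{0.6^4}{Q(\Omega)}\ge\frac1{8Q(\Omega)}.\tag{16}$$

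The operator $T$ is the compression of the uncentered kernel operator to a subspace of codimension one. Their counting functions thus differ by at most one.

**Matérn kernels.** Put $\rho=d/(d+2\beta)$. We use three standard facts:

- $N(s)\sim cs^\rho$ (Widom, 1963).
- $\mathcal H$ is the Sobolev space of order $\beta+d/2$, with an equivalent norm (Kanagawa et al., 2018).
- This space satisfies the Gagliardo–Nirenberg inequality $\|g\|_\infty\le c\|g\|^{1-\rho}\|g\|_{\mathcal H}^\rho$.

Since $\pi/(2\rho)=\pi/2+\pi\beta/d$, Theorem 4 gives the statement about $q_R$.

The last inequality, applied to $g=f-\int f$, gives $\Lambda(s)\le cs^\rho$. A smooth bump of unit $L^2(Q)$ norm on a ball of small radius $\delta$ has $\|f\|^2_{\mathcal H}\le c\delta^{-(d+2\beta)}$, and the ball has measure at most $c\delta^d$. Thus (16) gives $\kappa(s)\ge c's^\rho$ for large $s$. Fix $\phi<\pi/2$ with $\gamma(\phi)>0$. By (11), both $\log|D(is)|$ and $\log|D(se^{i\phi})|$ are of order $s^\rho$.

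For the lower bound, take $s^\rho$ to be a small multiple of $L$, and apply (6) with $L/17$ in place of $L$. This gives $\Pr(B\ge cL^2)>\alpha$, so $q_B(\alpha)\ge cL^2$.

For the upper bound, take $s^\rho$ to be a large multiple of $L$, and apply Theorem 6 with $2L$ in place of $L$. This gives $\Pr(|V|>c'L)\le2e^{-2L}$. By Theorem 4, also $\Pr(R>c'L)\le e^{-2L}$ when $c'$ is large. Hence $q_B(\alpha)=O(L^2)$.

**The Gaussian kernel.** Let $k(x,y)=\exp(-\|x-y\|^2/2\ell^2)$. The uncentered eigenvalues are $c\,b^{j_1+\dots+j_d}$ for integers $j_1,\dots,j_d\ge0$, where $0<b<1$ (Rasmussen and Williams, 2006, Section 4.3.1). Hence $N(s)\sim c\log^ds$, and Theorem 4 with $\rho=0$ gives $q_R(\alpha)\sim2L$.

In (10), the range $u\le2$ contributes $O(\log^ds)$, and $g'(u)\asymp1/u$ on the remaining range. So for each fixed $\phi\in(0,\pi/2]$,
$$\log|D(se^{i\phi})|\asymp\log^{d+1}s .$$
Since $\|\Psi\|_{\mathcal H}\le2$, we also have $\Lambda(s)\le4s$.

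Take $f=k(x_0,\cdot)/\|k(x_0,\cdot)\|$. Completing the square shows that $\|f\|^2_{\mathcal H}=c\exp(\|x_0\|^2/(2+\ell^2))$. It also shows that $f^2\,dQ$ is a normal law with mean $2x_0/(2+\ell^2)$ and a covariance that does not depend on $x_0$. Let $\Omega$ be the ball around this mean that carries mass $0.99$ of that law. Its radius is fixed, so $Q(\Omega)\le e^{-c\|x_0\|^2}$ for large $\|x_0\|$. Choosing $x_0$ with $\|f\|^2_{\mathcal H}=s/100$ in (16) gives $\kappa(s)\ge s^{c}$ for large $s$.

Now apply (6) and Theorem 6 as in the Matérn case, taking $\log s$ to be a small and a large multiple of $L^{1/(d+1)}$ respectively. This gives $\log q_B(\alpha)\asymp L^{1/(d+1)}$. ∎
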